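# Linear Losses, Convex Losses, and Gradients under Local Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upper bounds for locally private convex risk minimization usually come from privatized subgradients, and lower bounds from linear losses. We determine how much each of these reductions can lose. For every parameter domain and every set of subgradients, if $n\ge(\alpha\epsilon)^{-2}$ users suffice to minimize linear losses to accuracy $\epsilon$ under $\alpha$-local privacy, then $O(\alpha^2n^2)$ users suffice to minimize all convex losses to accuracy $6\epsilon$. Each user sends one bit about one subgradient. At constant accuracy and up to logarithmic factors, this is the only nontrivial relation among the three sample complexities. In particular, convex losses can require quadratically more users than linear losses, even under full interaction, and subgradient protocols can require quadratically more users than general protocols. For a single loss, the second gap can be exponential.

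## 1 Introduction

A learner who is not trusted with the data must decide what to ask its owners. For convex risk minimization, the usual answer is that of Duchi, Jordan and Wainwright [9]: send each owner the current parameter, receive a randomized subgradient, and run mirror descent. They derive sharp rates for this scheme on several norm balls, and they offer two informal principles in its support. The first, motivated by asymptotic theory, is that a subgradient carries the statistically relevant part of a datum. The second is that linear losses are the hardest convex losses. If both held in general, the tradeoff between privacy and convex learning would reduce to a question about means. This paper determines how far they hold.

The framework is as follows. We are given a compact convex set $\Theta\subset\mathbb R^d$ and a loss $\ell(x,\theta)$ that is convex in $\theta$, with subgradients in a known set $C$. Each of $n$ users holds an independent sample from an unknown distribution $P$. The learner sees only $\alpha$-differentially private messages and wishes to minimize the risk

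$$R(\theta)=\mathbb E_P[\ell(X,\theta)]$$

over $\Theta$. We call $(\Theta,C)$ the *geometry* of the problem. It determines three sample complexities:

- $N_{\rm lin}$, for linear losses and arbitrary private protocols;
- $N_{\rm cvx}$, for convex losses and arbitrary private protocols;
- $N_{\rm grad}$, for convex losses and protocols in which each user privatizes one subgradient.

Always $N_{\rm lin}\le N_{\rm cvx}\le N_{\rm grad}$. The two principles suggest that these numbers are comparable.

### 1.1 Prior work

Local privacy originates in randomized response [27] and was formalized for learning in [19]. Its minimax theory was developed in [9, 10] and extended to general interactive protocols in [2, 11, 18]. For optimization in $\ell_p$ geometries, Acharya et al. [1] show that choosing the channel applied to the gradient adaptively gives no significant improvement. Menart and Nikolov [20] study the number of calls needed to a private gradient oracle.

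Without privacy, both principles have rigorous support. In online learning, linear and convex losses have the same minimax regret, and mirror descent is nearly optimal for arbitrary symmetric geometries [26]. The sample complexity of empirical risk minimization over a norm ball is at most a term determined by linear losses plus $\tilde O(d/\epsilon)$ [6].

With privacy, convex losses are known to be much harder than linear ones when interaction is forbidden [8, 25]. Those separations disappear once interaction is allowed. Salgia et al. [24] find that convex optimization needs more communication than mean estimation, which concerns a different resource. In the opposite direction, Feldman, Guzmán and Vempala [13] run gradient methods on top of mean estimation in the statistical query model, paying for one mean estimate per iteration. To our knowledge, no polynomial separation between any two of $N_{\rm lin}$, $N_{\rm cvx}$ and $N_{\rm grad}$ was known.

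The work closest to our upper bound is that of Chen and Rakhlin [7]. They bound the complexity of a locally private problem from both sides using its decision-estimation coefficient and its fractional covering number. We use analogous quantities, but extract both from the *linear* problem and apply them to the *convex* one. The argument also draws on the information ratio with a compressed target [22, 23], on minimax duality as used in [5], and on the links between pure privacy, probabilistic representations and online learning [3, 14].

### 1.2 Our setting

We allow an arbitrary geometry and arbitrary interaction. Fix a small constant accuracy and measure sample sizes in units of $\alpha^{-2}$. Our first result is that every geometry satisfies

$$N_{\rm lin}\ \le\ N_{\rm cvx}\ \le\ N_{\rm grad}\ \lesssim\ N_{\rm lin}^2, \tag{1}$$

where the last step loses a constant factor in accuracy. No dimension or logarithm appears.

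Our second result is that nothing more can be said. For any $1\le h\le H\le q$, with $q$ a large prime, there is a geometry of dimension polynomial in $q$ for which

$$N_{\rm lin}\approx q,\qquad N_{\rm cvx}\approx hq,\qquad N_{\rm grad}\approx Hq, \tag{2}$$

up to powers of $\log q$. Taking $h=q$ shows that linear losses need not be the hardest. Taking $h=1$ and $H=q$ shows that subgradients need not suffice. In each case the failure is as large as (1) permits.

### 1.3 Outline and techniques

Section 2 defines the model and Section 3 states the results. Section 4 extracts two channels from an arbitrary protocol for linear losses. One limits the number of bits that must be learned about a minimizer, and the other limits the number of users needed per bit. The product of these two limits gives (1).

Section 5 proves (1) and the lower bounds in (2). The hard convex problem forces the learner to recover $h$ lines over a finite field from random points on them, at a cost of $q$ users per line. A linear loss in the same geometry can hide only one line per user, because it has to name the preceding lines. Points and lines are a known source of statistical query hardness [12]. Our direct-sum argument is in the spirit of [4, 11], with stopping times added because the planted distributions are nearly singular to the uniform one. The lower bound for gradient protocols adapts Nemirovski's staircase function [21].

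Section 6 concludes, and the appendices contain the matching protocols.

**Notation.** We write $Pf=\int f\,dP$. The letters $c,c_\ell,c_u$ denote positive universal constants, and $c$ may change between occurrences. Throughout, $\alpha\in(0,1]$, so that

$$(e^\alpha-1)^2\le3\alpha^2\qquad\text{and}\qquad\kappa:=\tanh(\alpha/2)\ge\alpha/3 .$$

A random sign whose conditional mean always lies in $[-\kappa,\kappa]$ is $\alpha$-private. We use Pinsker's inequality in the form $\|P-Q\|_{\rm TV}^2\le\frac12D_{\rm kl}(P\|Q)$.

## 2 Problem Formulation

A *geometry* is a pair of nonempty compact convex sets $\Theta,C\subset\mathbb R^d$ with $C=-C$ and $|\langle g,\theta\rangle|\le1$ on $C\times\Theta$. A measurable loss is *admissible* if each $\ell(x,\cdot)$ is convex on $\mathbb R^d$ with all subgradients in $C$. It comes with a measurable selection $\nabla\ell(x,\theta)$ of subgradients. Risks are assumed finite.

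### 2.1 Communication protocols

A *protocol* starts with public randomness $\omega$. The users then broadcast a fixed finite number of messages from a finite alphabet, with no bound on either size. Each speaker is determined by $\omega$ and the earlier messages. A message may also depend on the speaker's datum and private randomness, and a user may speak many times. We write $Z^t$ for the first $t$ messages and $Z$ for the whole transcript. The output $\hat\theta\in\Theta$ is a function of $(\omega,Z)$.

**Definition 1.** A protocol is *$\alpha$-private* if, for every $\omega$, changing one user's datum changes the probability of each transcript by a factor of at most $e^\alpha$.

**Definition 2.** In a *gradient protocol*, the users speak once each, in order. Before round $t$, the learner uses $\omega$ and $Z^{t-1}$ to choose $\theta_t\in\Theta$ and an $\alpha$-private channel $Q_t$ on $C$. User $t$ sends $Z_t\sim Q_t(\cdot\mid\nabla\ell(X_t,\theta_t))$.

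Definition 2 is the communication model of [9], without the requirement that messages be unbiased.

Fix $\omega$. Since the users' private randomness is independent, every transcript prefix $z$ that can occur satisfies

$$\mathbb P(Z^t=z\mid x_1,\dots,x_n)=\prod_{i=1}^n\pi_i(z\mid x_i),\qquad 0<\pi_i(z\mid x)\le e^\alpha\pi_i(z\mid x'). \tag{3}$$

Here $\pi_i(z\mid x)$ is the probability that user $i$, holding $x$ and shown the other users' messages in $z$, produces her own messages in $z$. Appending a message changes only the speaker's factor.

### 2.2 Minimax sample complexity

A protocol *has accuracy $\epsilon$* for a loss if $\mathbb E R(\hat\theta)-\min_\Theta R\le\epsilon$ for every $P$. Let $N_{\rm lin}(\epsilon)$ be the least number of users with which an $\alpha$-private protocol has accuracy $\epsilon$ for the loss $\langle x,\theta\rangle$, $x\in C$. Let $N_{\rm cvx}(\epsilon)$ be the least number that suffices for every admissible loss. Define $N_{\rm grad}(\epsilon)$ in the same way, allowing only gradient protocols.

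The protocol may depend on the loss. Our lower bounds allow this. In the upper bounds of Theorems 1 and 2, only the users need to know the loss.

## 3 Optimal Learning Rates and Tradeoffs

### 3.1 A bound for every geometry

**Theorem 1.** *Let $(\Theta,C)$ be a geometry, let $\epsilon\in(0,1]$, and let $n\ge\max\{N_{\rm lin}(\epsilon),(\alpha\epsilon)^{-2}\}$ be an integer. Then*

$$N_{\rm grad}(6\epsilon)\le c_u\,\alpha^2n^2 .$$

*If $\Theta$ is a polytope with $v\ge2$ vertices, then also $N_{\rm grad}(6\epsilon)\le c_u\,n\log v$. Both bounds are attained with one-bit messages.*

**Remarks.** The quantity $(\alpha\epsilon)^{-2}$ is the cost of estimating a single bounded mean. The hypothesis concerns only linear *minimization*, so the given protocol need not estimate a mean vector. It may also revisit its users, whereas the resulting gradient protocol visits each user once.

### 3.2 Sharpness of the bound

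**Theorem 2.** *Let $q\ge1000$ be prime and let $1\le h\le H\le q$ be integers. There is a geometry, consisting of two polytopes in dimension $d\le c_uq^6\log q$, such that for all $\alpha\in(0,1]$ and $\epsilon\in[1/q,1/4]$,*

$$c_\ell\,q\ \le\ \alpha^2N_{\rm lin}(\epsilon)\ \le\ c_u\,q\,\epsilon^{-4}\log^2q, \tag{4a}$$

$$c_\ell\,hq\ \le\ \alpha^2N_{\rm cvx}(\epsilon)\ \le\ c_u\,hq\,\epsilon^{-6}\log^3q, \tag{4b}$$

$$c_\ell\,Hq\ \le\ \alpha^2N_{\rm grad}(\epsilon)\ \le\ c_u\,Hq\,\epsilon^{-4}\log^3q. \tag{4c}$$

Together, the two theorems identify all possible growth exponents. Fix $\alpha$. Call $(a,b)$ *attainable* if there is a sequence of geometries, indexed by $m\to\infty$, such that for every fixed $\epsilon\in(0,1/4]$,

$$N_{\rm lin}(\epsilon)=m^{1+o(1)},\qquad N_{\rm cvx}(\epsilon)=m^{a+o(1)},\qquad N_{\rm grad}(\epsilon)=m^{b+o(1)} .$$

**Corollary 1.** *The pair $(a,b)$ is attainable if and only if $1\le a\le b\le2$.*

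**Remarks.** The gaps are polynomial in the dimension as well as in the sample size, and they persist when $\epsilon$ is a small negative power of $q$. The lower bound in (4b) holds when users know their entire loss functions and interact arbitrarily. The lower bound in (4c) holds even if the channel sees the germ of the loss at $\theta_t$, including its value and its whole subdifferential. The protocol that beats this bound privatizes gradients of a Moreau envelope, which depend on the loss far from the query.

### 3.3 Individual losses

Theorem 1 compares worst cases over a geometry. It has no analogue for one loss at a time.

**Theorem 3.** *Let $q\ge1000$ be prime, let $d=q^8$, let $\Theta$ be the probability simplex in $\mathbb R^d$, and let $C=[-1,1]^d$. There is an admissible loss with the following properties.*

*(a) For $\epsilon\in[1/q,1]$, a non-interactive $\alpha$-private protocol has accuracy $\epsilon$ with at most $c_u(\alpha\epsilon)^{-2}\log d$ users.*

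*(b) Every gradient protocol with accuracy $1/4$ has at least $c_\ell\,\alpha^{-2}d^{1/8}$ users.*

## 4 Privacy-preserving distributions from linear protocols

### 4.1 An information bound

The following inequality is used in both the upper and the lower bounds. Related decompositions of interactive transcripts appear in [4, 11, 18].

**Lemma 1.** *Consider an $\alpha$-private protocol, possibly stopped at a stopping time of its transcript. Let $M_P$ be the law of $(\omega,Z)$ when the data have law $P$. Given $P_0$, put*

$$\psi_i^z(x)=\frac{\pi_i(z\mid x)}{P_0\pi_i(z\mid\cdot)}\in[e^{-\alpha},e^\alpha].$$

*Then for every $P$,*

$$D_{\rm kl}(M_{P_0}\|M_P)\le e\sum_{i=1}^n\mathbb E_{M_{P_0}}\big(P\psi_i^Z-1\big)^2 .$$

*Proof.* Put $r_i=P\psi_i^Z$. By (3), $dM_P/dM_{P_0}=\prod_ir_i$. Each $r_i$ is itself a likelihood ratio, for the experiment in which only user $i$ draws from $P$. It therefore has mean one under $M_{P_0}$, and the divergence equals $\sum_i\mathbb E[r_i-1-\log r_i]$. Now use $r-1-\log r\le(r-1)^2/r$ and $r_i\ge e^{-1}$. ∎

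For the rest of this section, adopt the hypotheses of Theorem 1 and fix an $n$-user protocol $\mathcal A$ with accuracy $\epsilon$ for the linear loss.

Put $\zeta=\epsilon/10$. By compactness, there are finite sets $\Theta_0\subset\Theta$ and $C_0\subset C$, with measurable rounding maps onto them, such that rounding either argument changes $\langle g,\theta\rangle$ by at most $\zeta$ on $C\times\Theta$. If $\Theta$ is a polytope, include its vertices in $\Theta_0$. Let $J=9\alpha^2n$ or, for the polytope bound, $J=\log v$.

### 4.2 A nearly unbiased channel on the parameter domain

Unbiased channels with small worst-case mutual information are central in [9], where they act on subgradients. A linear protocol yields an approximate channel of this kind on parameters.

**Proposition 1.** *There are distributions $\nu$ and $(K_\theta)_{\theta\in\Theta_0}$ on $\Theta_0$ such that, for every $\theta\in\Theta_0$,*

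$$D_{\rm kl}(K_\theta\|\nu)\le J\qquad\text{and}\qquad\sup_{g\in C}\ \mathbb E_{V\sim K_\theta}\langle g,V-\theta\rangle\le\epsilon+\zeta .$$

*Proof.* If $J=\log v$, let $\nu$ be uniform on the vertices and let $K_\theta$ be a distribution on them with mean $\theta$.

Otherwise, let $\nu_g$ be the law of the rounded output of $\mathcal A$ when every user holds $g$, and put $\nu=\nu_0$. Lemma 1 and data processing give $D_{\rm kl}(\nu_g\|\nu)\le3e\alpha^2n\le J$. The accuracy of $\mathcal A$ gives $\mathbb E_{\nu_g}\langle g,V-\theta\rangle\le\epsilon+\zeta$. Hence

$$\max_{g\in C}\ \min_{K:\,D_{\rm kl}(K\|\nu)\le J}\ \mathbb E_K\langle g,V-\theta\rangle\le\epsilon+\zeta .$$

Both sets are compact and convex and the payoff is bilinear, so the maximum and minimum can be exchanged. ∎

### 4.3 One-bit channels on the subgradient set

For a distribution $\rho$ on functions $\phi:C_0\to\{-1,1\}$, write

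$$\|P-\bar P\|_\rho^2=\mathbb E_{\phi\sim\rho}(P\phi-\bar P\phi)^2 .$$

Let $\mu_P$ denote the mean of $P$.

**Proposition 2.** *For every distribution $\bar P$ on $C_0$ there is a $\rho$ such that every distribution $P$ on $C_0$ satisfies*

$$\sup_{\theta\in\Theta}\langle\mu_{\bar P}-\mu_P,\theta\rangle\le4\epsilon+73\,\epsilon\alpha\sqrt n\,\|P-\bar P\|_\rho .$$

*Proof.* Run $\mathcal A$ after replacing each datum $x$ by $(x-\mu_{\bar P})/2\in C$. Define $\psi_i^z$ as in Lemma 1 with $P_0=\bar P$. Put $\Delta=\mu_P-\mu_{\bar P}$ and

$$a^2=\sum_i\mathbb E_{M_{\bar P}}(P\psi_i^Z-1)^2,\qquad b^2=\mathbb E_{M_{\bar P}}\langle\Delta,\hat\theta\rangle^2 .$$

Let $\lambda=1/\max\{1,6a\}$ and $P_\lambda=\bar P+\lambda(P-\bar P)$. Lemma 1 and Pinsker's inequality give

$$\|M_{\bar P}-M_{P_\lambda}\|_{\rm TV}\le\sqrt{e/2}\,\lambda a\le1/4 .$$

Under $P_\lambda$ the transformed data have mean $\lambda\Delta/2$. Thus the nonnegative variable

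$$W=\langle\Delta,\hat\theta\rangle+\sup_{\theta\in\Theta}\langle-\Delta,\theta\rangle$$

has expectation at most $2\epsilon/\lambda$. The event $W\le4\epsilon/\lambda$ has probability at least $1/2$ under $M_{P_\lambda}$, and hence at least $1/4$ under $M_{\bar P}$. The event $|\langle\Delta,\hat\theta\rangle|\le3b$ has probability at least $8/9$ under $M_{\bar P}$. The two events intersect, so

$$\sup_\theta\langle-\Delta,\theta\rangle\le4\epsilon+24\epsilon a+3b. \tag{5}$$

To define $\rho$, draw $(\omega,Z)\sim M_{\bar P}$ and a uniform index $i$. Choose one of the functions $(\psi_i^Z-1)/(2\alpha)$ and $\langle\cdot,\hat\theta\rangle$ with equal probability. Both take values in $[-1,1]$. Round the values of the chosen function to random signs with the same means. This construction does not involve $P$, and Jensen's inequality gives

$$\|P-\bar P\|_\rho^2\ge\frac{a^2}{8\alpha^2n}+\frac{b^2}2 .$$

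Substitute in (5), using $\epsilon\alpha\sqrt n\ge1$ and $24\sqrt8+3\sqrt2<73$. ∎

## 5 Proofs of Statistical Rates

### 5.1 Proof of Theorem 1

Consider the following game with $T=\lceil4\cdot10^5nJ\rceil$ rounds. Nature chooses $\theta^*\in\Theta_0$ and maps $G_1,\dots,G_T:\Theta_0\to C_0$. In round $t$, the learner chooses $\theta_t\in\Theta_0$ and $\phi_t:C_0\to\{-1,1\}$. It then observes a sign $Z_t$ with mean $\kappa\phi_t(g_t)$, where $g_t=G_t(\theta_t)$. Its cost is

$$\frac1T\sum_{t=1}^T\mathbb E\langle g_t,\theta_t-\theta^*\rangle. \tag{6}$$

Both players have finitely many pure strategies. By the minimax theorem, it suffices to bound (6) against each known prior on nature's choice.

Fix a prior. Given $\theta^*$, draw $V\sim K_{\theta^*}$ independently of everything else. Let $\mathcal F_t$ denote the learner's history through round $t$. Proposition 1 and data processing give

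$$\mathbb E\langle g_t,V-\theta^*\rangle\le\epsilon+\zeta,\qquad I(V;\mathcal F_T)\le I(V;\theta^*)\le J. \tag{7}$$

The learner takes $\theta_t$ to be the rounding of $\mathbb E[V\mid\mathcal F_{t-1}]$. Let $\bar P_t$ be the law of $g_t$ given $\mathcal F_{t-1}$, and let $P_t$ be its law given $(\mathcal F_{t-1},V)$. The learner draws $\phi_t$ from the distribution $\rho_t$ that Proposition 2 assigns to $\bar P_t$.

The difference $\mu_{P_t}-\mu_{\bar P_t}$ has mean zero given $\mathcal F_{t-1}$. Therefore

$$\begin{aligned}\mathbb E\langle g_t,\theta_t-V\rangle&=\mathbb E\langle\mu_{\bar P_t},\theta_t-V\rangle+\mathbb E\langle\mu_{\bar P_t}-\mu_{P_t},V\rangle\\&\le\zeta+4\epsilon+73\,\epsilon\alpha\sqrt n\;\mathbb E\|P_t-\bar P_t\|_{\rho_t}.\end{aligned} \tag{8}$$

Given $(\mathcal F_{t-1},\phi_t)$, the sign $Z_t$ has mean $\kappa\bar P_t\phi_t$. Given $V$ as well, it has mean $\kappa P_t\phi_t$. By Pinsker's inequality,

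$$I(V;\phi_t,Z_t\mid\mathcal F_{t-1})\ge\frac{\kappa^2}2\,\mathbb E\|P_t-\bar P_t\|_{\rho_t}^2 .$$

The chain rule and (7) now give $\sum_t\mathbb E\|P_t-\bar P_t\|^2_{\rho_t}\le18J/\alpha^2$. By (7), (8) and the Cauchy–Schwarz inequality, the cost (6) is at most

$$5\epsilon+2\zeta+73\,\epsilon\sqrt{18nJ/T}\le5.5\,\epsilon+2\zeta .$$

Some randomized strategy therefore achieves this bound against every choice of nature. Run it with $G_t(\theta)$ equal to the rounding of $\nabla\ell(X_t,\theta)$. This is a one-bit gradient protocol. Let $\theta^*$ be the rounding of a risk minimizer $\theta^\circ$. Since $\theta_t$ is independent of $X_t$, convexity gives

$$\mathbb ER(\theta_t)-R(\theta^\circ)\le\mathbb E\langle\nabla\ell(X_t,\theta_t),\theta_t-\theta^\circ\rangle\le\mathbb E\langle g_t,\theta_t-\theta^*\rangle+3\zeta .$$

The average of the $\theta_t$ thus has expected excess risk at most $5.5\epsilon+5\zeta=6\epsilon$. ∎

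### 5.2 Proof of Theorem 2

We construct the geometry and prove the three lower bounds here. The upper bounds are proved in Appendices A and B.

#### 5.2.1 Constructing the geometry

Let $\mathcal W=\mathbb F_q\times\mathbb F_q^4$ be the set of *points*. Let $\mathcal L$ be the set of the $q^8$ *lines* $\{(t,ta+b):t\in\mathbb F_q\}$, where $a,b\in\mathbb F_q^4$. Two distinct lines share at most one point. Write $U$ for the uniform distribution on $\mathcal W$ and $P_L$ for the uniform distribution on a line $L$.

The values of a uniformly random line at distinct $t$ are uniform and pairwise independent. Hence every $\varphi:\mathcal W\to\mathbb R$ satisfies

$$\mathbb E_L[P_L\varphi]=U\varphi,\qquad\mathbb E_L(P_L\varphi-U\varphi)^2\le\frac1q\operatorname{Var}_U(\varphi). \tag{9}$$

A *path* is a sequence $s\in\mathcal L^H$. For any sequence $s$ of lines, write $P_s=\bigotimes_jP_{s_j}$. We use two kinds of *tests*, which are functions from paths to $\{0,1\}$.

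For $j\le H$, $v\in\mathcal L^{j-1}$ and $w\in\mathcal W$, let

$$A_{v,w}(s)=\mathbf 1\{s_{<j}=v,\ w\in s_j\}.$$

For $u\in\mathcal L^h$ and $w\in\mathcal W^h$ *with $w_j\in u_j$ for every $j$*, let

$$B_{u,w}(s)=\sum_{j=1}^h\mathbf 1\{s_{<j}=u_{<j},\ w_j\notin s_j\}.$$

Only the first index at which $s$ and $u$ differ can contribute to this sum.

Each test is an inner product. Take orthonormal vectors $e_v$ and $e_{v,w}$, and represent the path $s$ by

$$\sum_{j=1}^H\Big(e_{s_{<j}}+\sum_{w\in s_j}e_{s_{<j},w}\Big).$$

Represent $A_{v,w}$ by $e_{v,w}$ and $B_{u,w}$ by $\sum_{j\le h}(e_{u_{<j}}-e_{u_{<j},w_j})$. There are at most $q^{11H}$ vectors in all, and the product of a path norm and a test norm is at most $2q^{3/2}$.

The Johnson–Lindenstrauss lemma [17] maps any $M$ vectors into dimension $O(\xi^{-2}\log M)$, changing each inner product by at most $\xi$ times the product of the norms. Put $\eta=1/(40q)$. Apply the lemma with additive error $\eta/2$, and divide the test vectors by $1+\eta/2$. We obtain vectors $a_f,b_s\in\mathbb R^d$, with $d\le cq^6\log q$, such that

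$$|\langle a_f,b_s\rangle-f(s)|\le\eta,\qquad|\langle a_f,b_s\rangle|\le1 \tag{10}$$

for all tests $f$ and paths $s$. The geometry is

$$\Theta=\operatorname{conv}\{b_s\},\qquad C=\operatorname{conv}\{\pm a_f\}.$$

For each $\theta\in\Theta$, fix measurably a distribution $p_\theta$ on paths with $\theta=\sum_sp_\theta(s)b_s$. Any protocol then yields a guess $\hat s\sim p_{\hat\theta}$, drawn with additional public randomness.

#### 5.2.2 Reduction to testing

The lower bounds in (4a) and (4b) follow from the next statement.

**Proposition 3.** *Let $s$ be uniform on $\mathcal L^h$, where $h\le q$, and give each user an independent sample from $P_s$. If $\alpha^2n\le10^{-5}hq$, then no $\alpha$-private protocol outputs $s$ with probability greater than $1/2$.*

For (4b), take data $w\in\mathcal W^h$ and the admissible loss

$$\ell(w,\theta)=\max\big\{\langle a_{B_{u,w}},\theta\rangle:\ u\in\mathcal L^h,\ w_j\in u_j\text{ for all }j\big\}.$$

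Let $w\sim P_s$. Every test in this maximum vanishes on the paths extending $s$, so $\min R\le\eta$.

The choice $u=s$ is always available in the maximum. If a path $s'$ does not extend $s$, then $\mathbb EB_{s,w}(s')\ge1-1/q$, because distinct lines share at most one point. Consequently,

$$\mathbb ER(\hat\theta)-\min R\ge(1-1/q)\,\mathbb P(\hat s_{\le h}\ne s)-2\eta .$$

If $\alpha^2n\le10^{-5}hq$, Proposition 3 shows that the average of the right side over $s$ exceeds $1/4$.

For (4a), draw $w\sim P_L$ and give the user the vector $-a_{A_{\emptyset,w}}$. By (10), the expected excess risk is at least $\mathbb P(\hat s_1\ne L)-1/q-2\eta$. Apply Proposition 3 with $h=1$.

#### 5.2.3 Bounding the information: proof of Proposition 3

Fix the public randomness, and let $\hat s\in\mathcal L^h$ denote the output. For a user $i$, a level $j$ and a transcript prefix $z$, define a function on $\mathcal W$ by

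$$\psi_{ij}^z(w)\ \propto\ \mathbb E_{w'\sim P_s}\,\pi_i\big(z\mid w'_1,\dots,w'_{j-1},w,w'_{j+1},\dots,w'_h\big),\qquad U\psi^z_{ij}=1 .$$

It takes values in $[e^{-\alpha},e^\alpha]$. It depends on the other lines $s_{-j}$, but not on $s_j$. Put

$$\varphi_j^z=\sum_i(\psi_{ij}^z-1)^2,\qquad S_j(z)=U\varphi_j^z,\qquad W_j(z)=\sum_i\frac{\operatorname{Var}_{P_{s_j}}(\psi_{ij}^z)}{(P_{s_j}\psi_{ij}^z)^2}.$$

We show that the $W_j$ share one budget, that learning $s_j$ requires $S_j$ of order $q$, and that $W_j$ is then of order $q$ as well.

Let $\tau_j$ be the first $t$ with $S_j(Z^t)\ge q/100$, or the final time if there is none. Let $E_j$ be the event that this threshold is reached. Initially $S_j=0$, and a message changes just one of its summands, which lies in $[0,3]$. Hence

$$S_j(Z^{\tau_j})\le q/100+3\le q/50. \tag{11}$$

*Step 1: the common budget.* Condition on $s$. By (3), the posterior of $X_i$ given $Z^t=z$ has density

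$$D_i^z=\frac{\pi_i(z\mid\cdot)}{P_s\pi_i(z\mid\cdot)}$$

with respect to $P_s$. Its $j$th marginal has density $\psi^z_{ij}/P_{s_j}\psi^z_{ij}$ with respect to $P_{s_j}$. Posterior probabilities are martingales, so $W_j(Z^t)$ is a submartingale. Optional stopping gives $\mathbb EW_j(Z^{\tau_j})\le\mathbb EW_j(Z)$.

The coordinates are independent under $P_s$. The centered conditional expectations of $D_i^z$ given single coordinates are therefore orthogonal, and Bessel's inequality gives

$$\sum_jW_j(z)\le\sum_i\operatorname{Var}_{P_s}(D_i^z)\le3\alpha^2n .$$

After averaging over $s$, some level $j$ has $\mathbb EW_j(Z^{\tau_j})\le3\cdot10^{-5}q$. Fix this $j$. By Markov's inequality,

$$\mathbb P\big(W_j(Z^{\tau_j})\ge q/3000\big)\le0.09. \tag{12}$$

*Step 2: removing the $j$th line.* Let $\mathbb P_0$ be the experiment in which the $j$th coordinate of every datum is drawn from $U$ instead. Given $s_{-j}$, the stopping rule does not involve $s_j$. Thus $s_j$ is independent of $(s_{-j},Z^{\tau_j})$ under $\mathbb P_0$.

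Apply Lemma 1 to the stopped protocol and average over $s$. By (9) and (11), the divergence of the law of $(s,Z^{\tau_j})$ under $\mathbb P_0$ from its true law is at most

$$e\,\mathbb E_0\sum_i\big(P_{s_j}\psi_{ij}^{Z^{\tau_j}}-1\big)^2\le\frac eq\,\mathbb E_0S_j(Z^{\tau_j})\le\frac e{50}.$$

The two laws are therefore within $0.2$ in total variation.

*Step 3: comparing $S_j$ and $W_j$.* Under $\mathbb P_0$, condition on a value of $(s_{-j},Z^{\tau_j})$ for which $E_j$ holds, and drop the transcript from the notation. We have

$$e^2W_j\ge P_{s_j}\varphi_j-\sum_i(P_{s_j}\psi_{ij}-1)^2. \tag{13}$$

Since $0\le\varphi_j\le3\alpha^2n$, we have $\operatorname{Var}_U(\varphi_j)\le3\alpha^2nS_j$. By (9) and Chebyshev's inequality, the first term in (13) is below $S_j/2$ with probability at most

$$\frac{12\alpha^2n}{qS_j}\le\frac{1200\,\alpha^2n}{q^2}\le0.012 .$$

By (9) and Markov's inequality, the sum in (13) exceeds $S_j/4$ with probability at most $4/q$. Outside these two events, $W_j\ge S_j/(4e^2)\ge q/3000$.

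On $E_j^c$, the stopped transcript is complete and determines $\hat s$. Hence $\mathbb P_0(E_j^c,\ \hat s_j=s_j)\le q^{-8}$. It follows that the event

$$\{E_j,\ W_j(Z^{\tau_j})<q/3000\}\ \cup\ \{E_j^c,\ \hat s_j=s_j\}$$

has $\mathbb P_0$-probability at most $0.02$. This event is determined by $(s,Z^{\tau_j})$, so its true probability is at most $0.22$. Together with (12), this gives $\mathbb P(\hat s=s)\le0.31$. ∎

#### 5.2.4 The lower bound for gradient protocols

Suppose that $\alpha^2n\le10^{-5}Hq$. Let $s$ be uniform on $\mathcal L^H$, and let each datum be $x=(s,w)$ with $w\sim P_s$. Put $\delta=4\eta=1/(10q)$ and define

$$\ell_j(x,\theta)=\max_{k\le j}\big\{-\langle a_{A_{s_{<k},w_k}},\theta\rangle-k\delta\big\},\qquad\ell=\ell_H .$$

Select the subgradient of least Euclidean norm. We use only that this selection is determined by the germ of the function at $\theta$.

By (10), $R(b_s)\le-1+\eta$. Keeping only the term $k=H$ gives $R(\theta)\ge-p_\theta(s)-1/q-\eta-1/10$. To obtain excess risk greater than $1/4$, it therefore suffices to prove that $\mathbb P(\hat s=s)\le1/2$. Fix the public randomness.

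*Step 1: what a query can see.* Say that a datum *clears* level $k$ at $\theta$ if

$$\sum_{s'}p_\theta(s')A_{s_{<k},w_k}(s')\ge\delta/2 .$$

If it does not, the $k$th term of the maximum exceeds $-k\delta-3\delta/4$, while every later term is at most that number. In that case,

$$\ell_j(x,\cdot)=\ell_k(x,\cdot)\ \text{ near }\theta,\quad\text{for all }j\ge k. \tag{14}$$

A line has $U$-measure $q^{-4}$. By Markov's inequality, a point $w_k\sim U$ clears level $k$ with probability at most $20q^{-3}$.

Let $\beta_{t,j}$ be the $P_s$-probability of clearing all the levels $1,\dots,j-1$ at $\theta_t$. It is determined by $s_{<j}$ and $Z^{t-1}$, and it is nonincreasing in $j$. For a fixed history and fixed $s_{<j}$, averaging over a uniform $s_j$ gives

$$\mathbb E_{s_j}\beta_{t,j+1}\le20q^{-3}. \tag{15}$$

*Step 2: the information in one message.* Let $\mathbb P_j$ be the experiment in which users draw $w_j$ from $U$ and use $\ell_j$ in place of $\ell$. Under $\mathbb P_j$, the lines $s_{\ge j}$ are independent of $(s_{<j},Z)$.

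Fix $s_{<j}$ and the history before round $t$. Consider three laws for the input to $Q_t$:

- $\Gamma_0$, its law under $\mathbb P_j$;
- $\Gamma_1$, its law when the loss is $\ell_j$ and $w_j\sim P_{s_j}$;
- $\Gamma_2$, its true law.

For a possible message $z$, the function $\psi=Q_t(z\mid\cdot)/\Gamma_0Q_t(z\mid\cdot)$ has oscillation at most $e^\alpha-1\le2\alpha$. By (14),

$$|\Gamma_2\psi-\Gamma_1\psi|\le2\alpha\beta_{t,j+1}.$$

Again by (14), $\nabla\ell_j$ does not depend on $w_j$ unless all earlier levels are cleared. Thus the average of $\psi(\nabla\ell_j)$ over $w_{<j}$, viewed as a function of $w_j$, has oscillation at most $2\alpha\beta_{t,j}$. By (9),

$$\mathbb E_{s_j}(\Gamma_1\psi-\Gamma_0\psi)^2\le\alpha^2\beta_{t,j}^2/q .$$

Lemma 1 with one user, together with (15), now bounds the divergence between the two message laws:

$$\mathbb E_{s_{\ge j}}D_{\rm kl}(\Gamma_0Q_t\|\Gamma_2Q_t)\le6\alpha^2\beta_{t,j}/q+440\,\alpha^2q^{-3}. \tag{16}$$

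*Step 3: the time spent on each level.* Put $m=q/(400\alpha^2)\ge2$. Let $\tau_j$ be the largest $t\le n$ such that $\sum_{t'\le t}\beta_{t',j}\le m$, and set $\tau_0=0$. These times are nondecreasing in $j$. Whether $t\le\tau_j$ is determined by $s_{<j}$ and $Z^{t-1}$.

By the chain rule and (16), the divergence of the law of $(s,Z^{\tau_j})$ under $\mathbb P_j$ from its true law is at most

$$6/400+440\,\alpha^2nq^{-3}\le0.02 .$$

The two laws are therefore within $0.1$ in total variation.

For $1\le j<H$, the bound (15) and Markov's inequality give

$$\mathbb P_j\Big(\sum_{t\le\tau_j}\beta_{t,j+1}>m/2\Big)\le\frac{40n}{mq^3}\le0.1 .$$

The true probability of this event is thus at most $0.2$. Since each $\beta_{t,j+1}\le1$, with probability at least $0.8$ we have

$$\tau_{j+1}\ge\min\{n,\ \tau_j+\lfloor m/2\rfloor\}.$$

For $j=0$ this holds surely. Summing the expected increments gives

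$$n\ge H\lfloor m/2\rfloor\big(\mathbb P(\tau_H<n)-0.2\big).$$

As $\lfloor m/2\rfloor\ge m/4$, we obtain $\mathbb P(\tau_H<n)\le0.22$.

On $\{\tau_H=n\}$, the stopped transcript determines $\hat s$, and $\mathbb P_H(\tau_H=n,\ \hat s_H=s_H)\le q^{-8}$. Hence

$$\mathbb P(\hat s=s)\le0.22+0.1+q^{-8}<1/2 .$$

This proves the lower bound in (4c). ∎

### 5.3 Proof of Theorem 3

Index the coordinates by $\mathcal L$, and put $m_\theta(w)=\sum_{L'\ni w}\theta_{L'}$. A datum is a pair $(L,w)$ with $w\in L$. With $\delta=1/(10q)$, define

$$\ell((L,w),\theta)=\max\{-m_\theta(w),\ -\theta_L-\delta\}.$$

On the simplex $m_\theta(w)\ge\theta_L$, so

$$-\theta_L-\delta\le\ell((L,w),\theta)\le-\theta_L. \tag{17}$$

For (a), use Lemma 2 of Appendix A, with $\Phi=e_L$, to estimate the probabilities of all lines with expected maximum error at most $\epsilon/4$. Output the vertex with the largest estimate. By (17), the expected excess risk is at most $\epsilon/2+\delta\le\epsilon$.

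For (b), give all users the same uniformly random line $L$ and independent points $w\sim P_L$. Unless $m_\theta(w)\ge\delta/2$, the loss agrees near $\theta$ with the linear function $-m_\theta(w)$. Compare with the experiment in which users hold this linear loss and $w\sim U$. The derivation of (16) applies with $j=1$ and $\beta_{t,1}=1$.

If $\alpha^2n\le10^{-5}q$, summing (16) shows that the two joint laws of $(L,Z)$ are within $0.1$ in total variation. In the second experiment $Z$ is independent of $L$, so in the first $\mathbb E\hat\theta_L\le0.1+1/d$. By (17), the average excess risk is at least $0.9-1/d-\delta>1/4$. ∎

### 5.4 Proof of Corollary 1

The inequalities $1\le a\le b$ follow from the definitions. Theorem 1 with $\epsilon=1/24$ gives $b\le2$. Conversely, apply Theorem 2 along the primes with $m=q$, $h=\lceil q^{a-1}\rceil$ and $H=\lceil q^{b-1}\rceil$. ∎

## 6 Discussion

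Under local privacy, linear losses determine the sample complexity of convex learning up to a square, and no more precisely. The same is true of subgradient protocols. Sharp rates for general geometries therefore require both nonlinear hard instances and messages that use more than the local behavior of a loss.

Our examples are built for the purpose, and their gaps occur at constant or polynomially small accuracy. They do not contradict the rates for norm balls in [9], and they do not address the limit $n\to\infty$ in a fixed geometry. We have not optimized the powers of $\epsilon$ or the dimension in Theorem 2.

Several questions remain. The reduction in Theorem 1 uses the minimax theorem, and we do not know whether it can be made computationally efficient. The lower bound (4c) uses the requirement that queries lie in $\Theta$, and it would be useful to know what queries outside $\Theta$ can achieve. Finally, one may ask for the analogue of Corollary 1 under the mutual-information notion of privacy in [9].

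## References

1. J. Acharya, C. Canonne, P. Mayekar, H. Tyagi. Information-constrained optimization: can adaptive processing of gradients help? arXiv:2104.00979, 2021.
2. J. Acharya, C. Canonne, Z. Sun, H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. *NeurIPS*, 2023.
3. A. Beimel, K. Nissim, U. Stemmer. Characterizing the sample complexity of private learners. *ITCS*, 2013.
4. M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.
5. S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.
6. D. Carmon, R. Livni, A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398, 2023.
7. F. Chen, A. Rakhlin. Decision making in changing environments: robustness, query-based learning, and differential privacy. arXiv:2501.14928, 2025.
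8. Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. arXiv:1911.04014, 2019.
9. J. Duchi, M. Jordan, M. Wainwright. Privacy aware learning. arXiv:1210.2085, 2012.
10. J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. arXiv:1604.02390, 2016.
11. J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. arXiv:1902.00582, 2019.
12. V. Feldman. A general characterization of the statistical query complexity. *COLT*, 2017.
13. V. Feldman, C. Guzmán, S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*, 2017.
14. A. Gonen, E. Hazan, S. Moran. Private learning implies online learning: an efficient reduction. *NeurIPS*, 2019.
15. C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.
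16. M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
17. W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics* 26, 1984.
18. M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. *FOCS*, 2019.
19. S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? *SIAM Journal on Computing*, 2011.
20. M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999, 2025.
21. A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.
22. D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
23. D. Russo, B. Van Roy. Satisficing in time-sensitive bandit learning. *Mathematics of Operations Research*, 2022.
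24. S. Salgia, N. Pavlovic, Y. Chi, Q. Zhao. Characterizing the accuracy-communication-privacy trade-off in distributed stochastic convex optimization. arXiv:2501.03222, 2025.
25. A. Smith, A. Thakurta, J. Upadhyay. Is interaction necessary for distributed private learning? *IEEE Symposium on Security and Privacy*, 2017.
26. N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. arXiv:1107.4080, 2011.
27. S. Warner. Randomized response: a survey technique for eliminating evasive answer bias. *JASA*, 1965.

## A Achievability for linear losses

We first record a one-bit form of the Euclidean sampling scheme of [9, 10].

**Lemma 2.** *Suppose that $n$ users hold i.i.d. vectors $\Phi$ with $\|\Phi\|_2\le r_1$. Fix $M\ge2$ vectors $\Psi$ with $\|\Psi\|_2\le r_2$. A non-interactive $\alpha$-private protocol estimates all the numbers $\langle\mathbb E\Phi,\Psi\rangle$ with expected maximum error at most*

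$$c\,r_1r_2\sqrt{\frac{\log M}{\alpha^2n}} .$$

*Proof.* Each user is assigned an independent public vector $\xi\sim N(0,I)$. She sends a sign $Z$ with mean $\kappa(\|\Phi\|_2/r_1)\operatorname{sign}\langle\xi,\Phi\rangle$. The variable

$$\sqrt{\pi/2}\;r_1\kappa^{-1}Z\langle\xi,\Psi\rangle$$

has mean $\langle\mathbb E\Phi,\Psi\rangle$. Its absolute value is that of a Gaussian with standard deviation at most $cr_1r_2/\alpha$. Average over the users and apply the maximal inequality for sub-Gaussian variables. ∎

**Proposition 4.** *In the geometry of Section 5.2.1, every $\epsilon\in(0,1]$ satisfies*

$$N_{\rm lin}(\epsilon+2\eta)\le c\,q\,\alpha^{-2}\epsilon^{-4}\log^2(q/\epsilon).$$

*Proof.* A user holding $x\in C$ draws a sign $\sigma$ and a test $f$ with $\mathbb E[\sigma a_f\mid x]=x$. Put $F(s)=\mathbb E[\sigma f(s)]$. By (10), $|R(b_s)-F(s)|\le\eta$, so it suffices to estimate $F$ uniformly. Let $k=\lceil10/\epsilon\rceil$.

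*A common form for the tests.* To each test we attach a path $u$, points $w_j\in u_j$ for $j\le H$, and a table $\gamma$ with values in $\{0,1\}$, such that

$$f(s)=\gamma\big(j,\mathbf 1\{w_j\in s_j\}\big)\quad\text{whenever $s$ first differs from $u$ at index }j. \tag{18}$$

For $B_{u,w}$, extend $u$ and $w$ to length $H$, keeping $w_j\in u_j$. Take $\gamma(j,y)=1-y$ for $j\le h$, and $\gamma(j,y)=0$ otherwise.

For $A_{v,w}$ with $v\in\mathcal L^{i-1}$, let $u$ extend $v$ with $w_i=w\in u_i$, and choose the other points on their lines arbitrarily. Take $\gamma(j,y)$ to be $0$, $y$ or $1$ according as $j<i$, $j=i$ or $j>i$.

*Stage 1: finding the likely prefixes.* Order the paths lexicographically. For $i=1,\dots,k$, binary search with probability estimates of error at most $1/k$ finds a path $s^{(i)}$ such that

$$\mathbb P(u\le s^{(i)})\ge\frac{i-1}k,\qquad\mathbb P(u<s^{(i)})\le\frac{i+1}k .$$

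The searches use at most $ckH\log q$ estimates. Obtain each by randomized response from $ck^2\alpha^{-2}\log(kq)$ fresh users. By Hoeffding's inequality, all the estimates are accurate with probability at least $1-1/k$.

Let $\mathcal T$ be the tree of all prefixes of these $k$ paths. When the searches succeed, every interval of paths with probability greater than $3/k$ contains some $s^{(i)}$. The extensions of a prefix form an interval, so

$$\mathbb P(u\text{ extends }v')\le3/k\quad\text{for every prefix }v'\notin\mathcal T. \tag{19}$$

*Stage 2: estimating all exits from the tree.* For each user and each $v\in\mathcal T$, define $c_v,c'_v\in[-1,1]$ as follows.

- If $v$ is a full path, or if $u$ does not extend $v$, then $f$ is constant on the extensions of $v$. Let $c_v$ be this constant and let $c'_v=0$.
- Otherwise, with $j=|v|+1$, let $c_v=\gamma(j,0)$ and $c'_v=\gamma(j,1)-\gamma(j,0)$.

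Consider a path $s\notin\mathcal T$. Let $v$ be its longest prefix in $\mathcal T$, and put $j=|v|+1$ and $L=s_j$. By (18),

$$\big|f(s)-c_v-c'_v\mathbf 1\{w_j\in L\}\big|\le\mathbf 1\{u\text{ extends }vL\}. \tag{20}$$

We write this approximation as an inner product, using three mutually orthogonal families of orthonormal vectors $e,e',e''$. Let $j_0$ be the first index with $u_{\le j_0}\notin\mathcal T$. Set

$$\Phi=\sum_{v\in\mathcal T}c_ve_v+\sum_{i\ge1:\,u_{\le i}\in\mathcal T}c'_{u_{<i}}\,e'_{u_{\le i},w_i}+\sqrt q\;c'_{u_{<j_0}}\,e''_{u_{<j_0},w_{j_0}},$$

omitting the last term if $u\in\mathcal T$. Set also

$$\Psi_{vL}=e_v+\sum_{L':\,vL'\in\mathcal T}\ \sum_{w\in L\cap L'}e'_{vL',w}+\frac1{\sqrt q}\sum_{w\in L}e''_{v,w}.$$

Then

$$\langle\Phi,\Psi_{vL}\rangle=c_v+c'_v\mathbf 1\{w_j\in L\}.$$

Indeed, if $u$ does not extend $v$, only the first family contributes. If $u$ extends $v$ and $u_{\le j}\in\mathcal T$, the second family supplies the indicator term, because $w_j\in u_j$. In the remaining case $j_0=j$, and the third family supplies it. For a full path $s\in\mathcal T$, we simply have $f(s)=\langle\Phi,e_s\rangle$.

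Each $v$ has at most $k$ children in $\mathcal T$, and each corresponding line meets $L$ at most once. Therefore

$$\|\Psi_{vL}\|_2^2\le k+2,\qquad\|\Phi\|_2^2\le(kH+1)+H+q\le4kq .$$

There are at most $kHq^8+k$ query vectors. Apply Lemma 2 to $\sigma\Phi$ with $ck^4q\alpha^{-2}\log(kq)$ fresh users, so that the expected maximum error is at most $1/k$.

By (19) and (20), when Stage 1 succeeds we obtain an estimate of $F$ with expected uniform error at most $4/k$. Output $b_s$ for a path $s$ minimizing this estimate. The excess risk never exceeds $2$, so its expectation is at most

$$8/k+2\eta+2/k\le\epsilon+2\eta .$$

Adding the users in the two stages gives the stated bound. ∎

For $\epsilon\ge1/q$ we have $2\eta\le\epsilon/20$. Applying Proposition 4 at $\epsilon/10$ gives

$$N_{\rm lin}(\epsilon/6)\le c\,q\,\alpha^{-2}\epsilon^{-4}\log^2q. \tag{21}$$

This implies the upper bound in (4a). Since $\Theta$ has at most $q^{8H}$ vertices, (21) and the polytope bound in Theorem 1 give the upper bound in (4c).

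## B Achievability for convex losses

It remains to prove the upper bound in (4b). Each user smooths her own loss, and the learner runs the Frank–Wolfe method with an inexact linear minimization step (cf. [16]).

*Smoothing.* Let $\mathsf M\theta=(\langle a_f,\theta\rangle)_f$, a vector indexed by tests. An admissible loss is $1$-Lipschitz for the seminorm $\|\mathsf M\theta\|_\infty$. Hence

$$\Lambda_x(y)=\min_{\theta\in\Theta}\big\{\ell(x,\theta)+\|y-\mathsf M\theta\|_\infty\big\}$$

is convex, is $1$-Lipschitz for $\|\cdot\|_\infty$, and satisfies $\Lambda_x(\mathsf M\theta)=\ell(x,\theta)$ on $\Theta$.

With $r=10h\log q$ and $\lambda=\epsilon/2$, define

$$\tilde\Lambda_x(y)=\min_{y'}\Big\{\Lambda_x(y-y')+\frac{\|y'\|_r^2}{2\lambda}\Big\}.$$

This function is also convex and $1$-Lipschitz for $\|\cdot\|_\infty$, and $\Lambda_x-\lambda/2\le\tilde\Lambda_x\le\Lambda_x$.

For $r\ge2$, the function $\frac12\|\cdot\|_r^2$ is $(r-1)$-smooth with respect to $\|\cdot\|_r$, and infimal convolution preserves smoothness (cf. [15]). Thus each $\tilde\Lambda_x$ is differentiable, and $\tilde R=\mathbb E\tilde\Lambda_X$ satisfies

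$$\tilde R(y')\le\tilde R(y)+\langle\nabla\tilde R(y),y'-y\rangle+\frac r{2\lambda}\|y'-y\|_r^2. \tag{22}$$

For a distribution $p$ on paths, put $y(p)=(\sum_sp(s)f(s))_f$ and $\theta(p)=\sum_sp(s)b_s$. At any one path, at most $Hq+q^{9h}\le q^{10h}$ tests are nonzero. By the choice of $r$, it follows that $\|y(p)\|_r\le e$.

By (10), $\|y(p)-\mathsf M\theta(p)\|_\infty\le\eta$. Therefore

$$R(\theta(p))-\eta-\lambda/2\le\tilde R(y(p))\le R(\theta(p))+\eta. \tag{23}$$

*The protocol.* Start from any $p_0$. At step $t\ge0$, each member of a fresh group of $N_{\rm lin}(\epsilon/6)$ users computes

$$\mathsf M^\top\nabla\tilde\Lambda_X(y(p_t)).$$

This vector lies in $C$, because $\|\nabla\tilde\Lambda_X\|_1\le1$. The group runs the linear protocol on these vectors. Let $p'_t$ be a distribution on paths representing its output, and set

$$p_{t+1}=(1-\gamma_t)p_t+\gamma_tp'_t,\qquad\gamma_t=\frac2{t+2}.$$

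Each user takes part in only one step, so the whole protocol is $\alpha$-private.

*Convergence.* Given $p_t$, the distribution $p'_t$ minimizes $p\mapsto\langle\nabla\tilde R(y(p_t)),y(p)\rangle$ to within $\epsilon/6+2\eta$ in expectation. Put

$$\Delta_t=\mathbb E\tilde R(y(p_t))-\min_p\tilde R(y(p))-\epsilon/6-2\eta .$$

Convexity and (22) give

$$\Delta_{t+1}\le(1-\gamma_t)\Delta_t+\frac{2e^2r}{\lambda}\gamma_t^2 .$$

By induction, $\Delta_T\le8e^2r/(\lambda(T+2))$ for $T\ge1$. Choose $T=\lceil cr/\epsilon^2\rceil$, so that $\Delta_T\le\epsilon/4$. By (23), the output $\theta(p_T)$ has expected excess risk at most

$$\epsilon/4+\epsilon/6+4\eta+\lambda/2\le\epsilon .$$

The number of users is $T\,N_{\rm lin}(\epsilon/6)$. By (21), this is at most $c\,hq\,\alpha^{-2}\epsilon^{-6}\log^3q$, which completes the proof of Theorem 2. ∎
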